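\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A short derivation of optimal designs for the slope of a
polynomial regression with no intercept}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a polynomial regression through the origin on the interval $[0,a]$,
Dette, Melas and Shpilev found all points $z$ for which the optimal design
for estimating the slope at $z$ is supported at the extremal points of a
shifted Chebyshev polynomial. This note gives a short and self-contained
proof of their theorem. The interlacing lemma on which the original
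argument rests is replaced by one application of the product rule. The
proof also shows that the optimal design is unique.
\end{abstract}

AMS subject classification: 62K05

Keywords and phrases: $c$-optimality, regression through the origin,
slope estimation, Lagrange interpolation

\section{Introduction}
\label{sec1}

Suppose that $N$ observations follow a polynomial of degree $n>1$ through
the origin,
\begin{equation}\label{model}
Y_i=\theta^\top f(x_i)+\varepsilon_i,\qquad
f(x)=(x,x^2,\ldots,x^n)^\top,\qquad i=1,\ldots,N .
\end{equation}
Here $\theta\in\R^n$ is unknown, the errors are independent and centered
with a common variance, and the experimenter may choose $x_1,\ldots,x_N$
in an interval $[0,a]$, $a>0$. The quantity of interest is the slope
$\theta^\top f'(z)$ at a given point $z\in\R$, so that the choice of the
$x_i$ is a $c$-optimal design problem [see \cite{elfving},
\cite{studden} or \cite{pukelsheim}]. For models with an intercept this
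problem was studied by \cite{murty} and \cite{dmp}, and for model
\eqref{model} on $[-1,1]$ by \cite{dmsa}.

On the interval $[0,a]$, \cite{dmsb} showed that the optimal design is
supported at $n$ explicitly given Chebyshev points precisely when $z$
belongs to one of $n$ open intervals. Their proof, the only earlier one
known to us, uses Elfving's theorem to reduce the problem to the signs of
the derivatives of $n$ Lagrange polynomials. These signs are found by
ordering all $n(n-1)$ roots of the derivatives. The ordering comes from a
lemma, quoted from \cite{sahm} and \cite{dmsa}, which says that
differentiation preserves the interlacing of roots. Both this lemma and
its application to Lagrange polynomials go back to V.~A.~Markov [see
\cite{markov} and \cite{shadrin}].

The purpose of this note is to show that neither the lemma nor the
ordering is needed. After multiplication by a square, the derivative of
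the $i$th monic Lagrange polynomial is an \emph{affine} function of the
$i$th node [see \eqref{key} below]. Hence only the first and the last
polynomial matter, and the same identity locates the sign changes of their
derivatives. Elfving's theorem is not invoked either. Section \ref{sec2}
states the design problem and proves, in a few lines, the two standard
facts which are used in its place. Section \ref{sec3} contains the
theorem, its proof and an example. We include the step, left implicit in
the original paper, that excludes other extremal polynomials in the
``only if'' part.

\section{$c$-optimal designs}
\label{sec2}

A design $\xi$ is a probability measure on $[0,a]$ with finite support
[see \cite{kiefer}]; its support points are the points of positive weight.
Let $M(\xi)=\int ff^\top d\xi$ be its information matrix and put
$c=f'(z)=(1,2z,\ldots,nz^{n-1})^\top$. The design is \emph{admissible} if
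$c=M(\xi)v$ for some $v\in\R^n$. In this case the asymptotic variance of
the estimated slope is proportional to
\[
\Phi(\xi)=c^\top M^-(\xi)c=v^\top M(\xi)v ,
\]
where $M^-(\xi)$ is any generalized inverse. For all other designs we set
$\Phi(\xi)=\infty$. A minimizer of $\Phi$ is called an \emph{optimal
design for estimating the slope at $z$}.

Let $\cP=\{u^\top f: u\in\R^n\}$ be the space of polynomials of degree at
most $n$ which vanish at $0$. In terms of $q=v^\top f\in\cP$, the equation
$c=M(\xi)v$ is equivalent to
\begin{equation}\label{rep}
p'(z)=\int p\,q\,d\xi\qquad\text{for all } p\in\cP ,
\end{equation}
and then $\Phi(\xi)=\int q^2d\xi$. Part (a) of the following lemma is the
usual lower bound behind the theorem of \cite{elfving}, and part (b) is
the usual first order condition of equivalence theory [see \cite{kiefer}].

\begin{lemma}\label{basic}
Let $\xi$ be a design and let $q\in\cP$ satisfy \eqref{rep}.
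\begin{itemize}
\item[(a)] For every $p\in\cP$ we have
$p'(z)^2\le\Phi(\xi)\int p^2d\xi$.
\item[(b)] If $\xi$ is optimal and $M(\xi)$ is nonsingular, then every
support point of $\xi$ maximizes $|q|$ on $[0,a]$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the Cauchy--Schwarz inequality applied to \eqref{rep}. For (b)
let $\xi_t=(1-t)\xi+t\delta_x$, where $\delta_x$ is the unit mass at
$x\in[0,a]$. By optimality,
\[
0\le\frac{d}{dt}\,c^\top M^{-1}(\xi_t)c\,\Big|_{t=0+}
=v^\top\big(M(\xi)-f(x)f^\top(x)\big)v=\int q^2d\xi-q^2(x).
\]
So $q^2$ nowhere on $[0,a]$ exceeds its mean with respect to $\xi$, and it
must equal this mean at every support point.
\end{proof}

\section{Optimal designs for the slope}
\label{sec3}

Let $T_n$ be the Chebyshev polynomial defined by
$T_n(\cos\varphi)=\cos n\varphi$. Put $\gamma=\cos\frac{\pi}{2n}$ and
\begin{equation}\label{points}
S_n(x)=T_n\Big(\frac{(1+\gamma)x}{a}-\gamma\Big),\qquad
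s_i=a\,\frac{\cos\frac{(n-i)\pi}{n}+\gamma}{1+\gamma},\quad i=1,\ldots,n,
\end{equation}
so that $0<s_1<\cdots<s_n=a$.\footnote{The formula displayed in
\cite{dmsb} lists the same points in decreasing order, but their theorem
and examples use the increasing order adopted here.}
For $x\in[0,a]$ the argument of $T_n$ runs through $[-\gamma,1]$, and
$-\gamma$ is the smallest root of $T_n$. Therefore
\begin{equation}\label{cheb}
S_n\in\cP,\qquad S_n(s_i)=(-1)^{n-i},\qquad
|S_n|<1\ \text{ on }\ [0,a]\setminus\{s_1,\ldots,s_n\}.
\end{equation}
For $i=1,\ldots,n$ define
\[
P_i(x)=x\prod_{j\ne i}(x-s_j),\qquad
\bar L_i(x)=\frac{P_i(x)}{P_i(s_i)},\qquad
\omega_i(z)=\frac{|\bar L_i'(z)|}{\sum_{j=1}^n|\bar L_j'(z)|}.
\]
Since $\bar L_i(s_j)=\delta_{ij}$, the Lagrange polynomials $\bar L_i$
form a basis of $\cP$. In particular $x=\sum_j s_j\bar L_j(x)$, so the
denominator of $\omega_i(z)$ never vanishes. Thus $\omega_i$ has the same
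roots as $P_i'$. By Rolle's theorem these are real and simple, with one
between any two consecutive roots of $P_i$. We denote them by
$\omega_{i,1}<\cdots<\omega_{i,n-1}$ and put $\omega_{1,0}=-\infty$,
$\omega_{n,n}=\infty$.

\begin{theorem}[\citealp{dmsb}]\label{main}
In model \eqref{model} on $[0,a]$ there is an optimal design for
estimating the slope at $z$ with support $\{s_1,\ldots,s_n\}$ if and only
if
\[
z\in A=\bigcup_{i=1}^n(\omega_{1,i-1},\omega_{n,i}).
\]
For these $z$ the optimal design is unique, and its weight at $s_i$ is
$\omega_i(z)$, $i=1,\ldots,n$.
\end{theorem}

The set $A$ enters the proof through the following lemma.

\begin{lemma}\label{signs}
The numbers $(-1)^{n-i}\bar L_i'(z)$, $i=1,\ldots,n$, are all positive or
all negative if and only if $z\in A$.
\end{lemma}

\begin{proof}
As $P_i(s_i)$ has the sign $(-1)^{n-i}$, we may replace these numbers by
$P_i'(z)$. Differentiating $(z-s_i)P_i(z)=(z-s_n)P_n(z)$ and multiplying
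by $z-s_i$ gives, for all $z\in\R$,
\begin{equation}\label{key}
(z-s_i)^2P_i'(z)=(z-s_i)(z-s_n)P_n'(z)+(s_n-s_i)P_n(z).
\end{equation}
For fixed $z$ the right-hand side is $\ell(s_i)$, where $\ell$ is an
affine function not depending on $i$. If $P_1'(z)$ and $P_n'(z)$ are
positive, then $\ell(s_1)$ and $\ell(s_n)$ are nonnegative and not both
zero. Hence $\ell>0$ on $(s_1,s_n)$, and all $P_i'(z)$ are positive. The
same holds with the signs reversed. So the condition in the lemma is
equivalent to $P_1'(z)P_n'(z)>0$.

Now take $i=1$ and $z=\omega_{n,k}$ in \eqref{key}, $1\le k\le n-1$. The
first term on the right vanishes, so $P_1'(\omega_{n,k})$ has the sign of
$P_n(\omega_{n,k})$. This sign is $(-1)^{n-k}$, because $n-k$ roots of
$P_n$ lie to the right of $\omega_{n,k}$. Moreover, $P_1'$ is positive
near $\omega_{n,n}=\infty$. Thus each of the $n-1$ intervals
$(\omega_{n,k},\omega_{n,k+1})$ contains one of the $n-1$ roots of $P_1'$,
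that is,
\begin{equation}\label{order}
\omega_{n,1}<\omega_{1,1}<\omega_{n,2}<\cdots
<\omega_{n,n-1}<\omega_{1,n-1}.
\end{equation}
The product $P_1'P_n'$ has exactly these roots, all simple, and a positive
leading coefficient. It is therefore positive precisely on $A$.
\end{proof}

The inequalities \eqref{order} are a special case of Markov's lemma, and
the device of evaluating one derivative at the roots of the other is
borrowed from its classical proof [see \cite{rivlin}].

\begin{proof}[Proof of Theorem \ref{main}]
For a design with weights $w_1,\ldots,w_n\ge0$ at $s_1,\ldots,s_n$ and no
mass elsewhere, condition \eqref{rep}, written for the basis
$\bar L_1,\ldots,\bar L_n$, becomes
\begin{equation}\label{weights}
\bar L_i'(z)=w_i\,q(s_i),\qquad i=1,\ldots,n.
\end{equation}

\emph{Necessity.} Let such a design be optimal with all $w_i>0$. Its
information matrix is nonsingular, since no nonzero element of $\cP$
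vanishes at all $s_i$. Hence \eqref{rep} holds for some $q\in\cP$, and
$q\ne0$ because $c\ne0$. By Lemma \ref{basic}(b) and \eqref{cheb}, both
$q'$ and $S_n'$ vanish at the $n-1$ interior points $s_1,\ldots,s_{n-1}$.
These derivatives have degree at most $n-1$ and $q(0)=S_n(0)=0$, so
$q=hS_n$ for a constant $h\ne0$. Now \eqref{weights} reads
\begin{equation}\label{alt}
(-1)^{n-i}\bar L_i'(z)=h\,w_i,\qquad i=1,\ldots,n.
\end{equation}
Lemma \ref{signs} gives $z\in A$, and $\sum_i w_i=1$ gives
$w_i=\omega_i(z)$.

\emph{Sufficiency.} Let $z\in A$ and let $\xi^*$ have the weights
$w_i=\omega_i(z)$ at the points $s_i$. By Lemma \ref{signs} these weights
are positive and satisfy \eqref{alt} for some $h\ne0$. This is
\eqref{weights} with $q=hS_n$, so \eqref{rep} holds for $\xi^*$ and this
$q$. Since $\int S_n^2d\xi^*=1$, we get $\Phi(\xi^*)=h^2$ and, taking
$p=S_n$ in \eqref{rep}, $S_n'(z)=h$. For every admissible design $\xi$,
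Lemma \ref{basic}(a) and \eqref{cheb} now yield
\begin{equation}\label{bound}
0<\Phi(\xi^*)=S_n'(z)^2\le\Phi(\xi)\int S_n^2d\xi\le\Phi(\xi).
\end{equation}
Hence $\xi^*$ is optimal.

\emph{Uniqueness.} If $z\in A$ and $\xi$ is also optimal, then
\eqref{bound} forces $\int S_n^2d\xi=1$, so $\xi$ is concentrated on
$\{s_1,\ldots,s_n\}$ by \eqref{cheb}. No $\bar L_i'(z)$ vanishes, so all
$n$ weights of $\xi$ are positive by \eqref{weights}. The first part of
the proof shows that they equal $\omega_i(z)$.
\end{proof}

\begin{example}
Let $n=2$ and $a=1$. Then $s_1=\sqrt2-1$, $s_2=1$, and
\[
P_1'(z)P_2'(z)=(2z-1)(2z-s_1).
\]
The optimal design therefore has the support $\{\sqrt2-1,1\}$ exactly when
$z<(\sqrt2-1)/2$ or $z>1/2$. [In Example 3.3 of \cite{dmsb} the first of
these bounds is misprinted with the opposite sign.] The two weights are in
the ratio $|2z-1|:s_1|2z-s_1|$. For the slope at the origin they are
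$(2+\sqrt2)/4$ and $(2-\sqrt2)/4$.
\end{example}

\end{document}
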